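# Topological Fusion of Bayes Nets with Few Arc Reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayes nets can be fused by reversing arcs in one of them until their union is acyclic. The algorithm of Matzkevich and Abramson does so in cubic time, but it may reverse quadratically many arcs when none need be reversed. Minimizing the number of reversals is NP-hard. This paper gives a polynomial-time fusion algorithm with a guarantee on every input. If $r$ reversals suffice, and the moral graph of the modified network has treewidth $w$, it uses $O(r\min\{w,r\}\log^3 r)$. Unless P = NP, the factor $w$ cannot be replaced by $w^{1-\varepsilon}$. For every $w$, the number of parent sets that it changes is within a factor $O(\log n\log\log n)$ of the minimum, where $n$ is the number of nodes of the modified network. Given a tree decomposition of width $w$, a simpler version uses $O(nw\log(2n/w))$ reversals, which is optimal in the worst case.

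## 1 INTRODUCTION

When several experts model one domain, they rarely draw the same Bayes net. Before their probabilities can be pooled, their directed acyclic graphs (DAGs) must be brought into a common structure. The union of the graphs is the natural candidate, but it may contain cycles. Arc reversal can remove them, at the price of recomputing probabilities that an expert supplied.

Matzkevich and Abramson turned this idea into the algorithm FUSE_DAGS [9]. Given $D_1=(V_1,E_1)$ and $D_2=(V_2,E_2)$, it transforms $D_2$ by valid reversals into a DAG whose union with $D_1$ is acyclic. With $n=|V_2|$, their main theorem bounds its time by $O(|V_1|+|E_1|+n^3)$, and their proof bounds its reversals by $n(n-1)/2$. They made no claim of optimality. They later showed that finding a shortest sequence is NP-hard, whether one or both networks may be modified, and recommended heuristics [10]. They also proposed two methods for reaching the minimal I-map relative to a given ordering [11]. Peña corrected these methods, and proved that finding the consensus with the fewest parameters is NP-hard [14]. Puerta et al. developed a heuristic choice of ordering [15], and Torrijos et al. used genetic algorithms to limit the treewidth of the result [18]. To our knowledge, no earlier algorithm has a nontrivial guarantee relative to the shortest sequence.

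A related problem has been studied for undirected graphs. Cardinal, Pournin and Valencia-Pabon showed that any two elimination trees of a graph of treewidth $w$ are joined by $O(nw\log n)$ rotations, and that $\Omega(nw)$ may be needed [4]. We borrow their idea of passing through a shallow tree. Our lower bounds adapt the alternation argument of Cardinal, Langerman and Pérez-Lantero [3], which was combined with Wilber's technique [19] in [4] and by Berendsohn [1]. Those papers treat undirected separation and a prescribed target. Fusion involves d-separation, and the target ordering has to be chosen.

In this paper, we keep the output specification of [9] and strengthen its theorem with approximation guarantees (Theorems 1 and 2). We then show that the resulting worst-case number of reversals is optimal (Theorem 3), and that the dependence of the approximation ratio on treewidth is essentially optimal unless P = NP (Theorem 4). Section 4 exhibits a tree on which the methods of [9, 11, 14] need $n^2/4$ reversals and the new one needs $O(n\log n)$.

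## 2 THE COST OF CONSENSUS

Write $P_D(x)$ for the parents of $x$ in a DAG $D$. The *reversal* of an arc $(x,y)$ gives $y$ the parents $Q=(P_D(x)\cup P_D(y))\setminus\{x\}$ and gives $x$ the parents $Q\cup\{y\}$. It is *valid* if $D$ has no other directed path from $x$ to $y$. A *fusion sequence* is a sequence of valid reversals that turns $D_2$ into a DAG $D_2'$ for which $D^*=D_1\cup D_2'$ is acyclic. A DAG on $V_2$ is an *I-map* of $D_2$ if all of its d-separations hold in $D_2$.

Each reversal is an application of Bayes' rule, so the length of a sequence is one measure of its cost. Adding an arc, or deleting a redundant one, only copies or discards table entries. An *extended sequence* may therefore also add and delete arcs free of charge, provided that the graph always remains an acyclic I-map of $D_2$. A second measure is how much of the second author's model has to be rewritten. This gives two benchmarks:

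- $r$ is the least number of reversals in an extended sequence whose result has an acyclic union with $D_1$.
- $\kappa$ is the least number of nodes $x$ with $P_{D'}(x)\ne P_{D_2}(x)$, over all I-maps $D'$ of $D_2$ that have an acyclic union with $D_1$.

Our upper bounds are achieved by ordinary fusion sequences. Our lower bounds hold even for extended ones.

## 3 FUSION WITH FEW REVERSALS

The method has three stages. It chooses an ordering that displaces few nodes, builds a shallow forest on the nodes that must be postponed, and performs the reversals along that forest.

### 3.1 PRELIMINARIES

Throughout, $\log x$ means $\max\{1,\log_2x\}$.

- $An(X)$ consists of $X$ and its ancestors in $D_2$. No node counts as its own ancestor or descendant.
- A DAG is *consistent* with an ordering $\pi$ if all its arcs point forward. The set of nodes of $V_2$ that precede $x$ is $pre_\pi(x)$.
- The *moral graph* of a DAG joins every two nodes that lie in a common set $P(x)\cup\{x\}$. Let $M$ be the moral graph of $D_2$, and let $w$ be its treewidth (take $w=1$ if $M$ has no edges). Let $M_X$ be the moral graph of the subgraph of $D_2$ induced by $An(X)$.
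- A path is *active* given $S$ if no interior noncollider is in $S$, and every collider is in $S$ or has a descendant in $S$. Sets are *d-separated* by $S$ if no active path joins them, and *d-connected* otherwise.
- For $x\notin Z$, let $C(x,Z)$ be the component of $x$ in $M_{Z\cup\{x\}}-Z$. Let $\partial(x,Z)$ be the set of nodes of $Z$ adjacent to this component in $M_{Z\cup\{x\}}$.

We use the following published results.

**(F1)** $S$ d-separates $X$ from $Y$ in $D_2$ if and only if it separates them in $M_{X\cup Y\cup S}$ [8].

**(F2)** In any DAG, $S$ d-separates $z$ from $\{x,y\}$ if and only if $S$ d-separates $z$ from $x$ and $S\cup\{x\}$ d-separates $z$ from $y$. A DAG $D$ consistent with $\pi$ is an I-map of $D_2$ if and only if, for every $x$, the set $P_D(x)$ d-separates $x$ from the rest of $pre_\pi(x)$ in $D_2$ [13].

**(F3)** A valid reversal yields an acyclic I-map of the DAG to which it is applied. It consists of arc additions followed by the reversal of a covered arc, and the latter preserves all d-separations [5].

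**(F4)** For any tree decomposition of a graph and any node set $W$, some bag has the property that each component left by its removal contains at most $|W|/2$ nodes of $W$ [16].

**(F5)** For a graph of treewidth $w$, a tree decomposition of width $O(w\sqrt{\log w})$ can be found in polynomial time [7].

**(F6)** If a digraph has a feedback vertex set of size $\tau$, then one of size $O(\tau\log\tau\log\log\tau)$ can be found in polynomial time [6].

The remaining notation is specific to the algorithm. Let $\alpha$ be an ordering of $V_1\cup V_2$ consistent with $D_1$, and let $v_1,\dots,v_n$ be the nodes of $V_2$ in that order.

- A node is *late* if one of its $D_2$-descendants precedes it in $\alpha$. It is *early* if one of its $D_2$-parents follows it. Let $L$ be the set of late nodes. Let $K(\alpha)$ be the set of nodes that are late or early, and put $k=|K(\alpha)|$.
- An *elimination forest* is a rooted forest $T$ on $L$ in which the ends of each edge of $M[L]$ lie on a common path from a root. The words *above* and *below* always refer to ancestry in $T$. The *height* $h$ is the largest number of nodes on a path from a root.
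- For $x\in L$, let $\Gamma(x)$ be the set of nodes above $x$ that have an $M$-neighbor in the subtree rooted at $x$. Put $\gamma=\max_x|\Gamma(x)|$. Two nodes $x,y$ are *linked* if $x\in\Gamma(y)$ or $y\in\Gamma(x)$. A set is linked if its members are pairwise linked.
- $D_2^\alpha$ is the DAG in which each $x$ has the parents $\partial(x,pre_\alpha(x))$.

### 3.2 INFORMAL STATEMENT

The algorithm *settles* $v_1,v_2,\dots$ in turn, by reversing arcs into $v_t$ until all of its parents are settled. This costs one reversal for each unsettled ancestor of $v_t$, so a long chain of unsettled ancestors may be paid for many times.

To prevent this, the algorithm rearranges those ancestors when it first meets them. Every node starts out *fresh*. A fresh ancestor of $v_t$ is moved ahead of those parents that lie below it in $T$, and it then becomes *pending*. Arcs between pending nodes always point down $T$, and no move needs more than $h$ reversals. The node being moved is called *current*.

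The rearrangement may reverse an arc that already agrees with $\alpha$. FUSE_DAGS never does this, and Section 4 shows that the savings are impossible without it.

The rearrangement may also create redundant arcs. An optional pruning step removes them.

### 3.3 THE ALGORITHM

**algorithm RAISE_AND_FUSE**

**INPUT:** DAGs $D_1,D_2$, an ordering $\alpha$ consistent with $D_1$, and an elimination forest $T$.

**OUTPUT:** DAGs $D_2'$ and $D^*=D_1\cup D_2'$.

1. $D\leftarrow D_2$; make every node fresh
2. **for** $t=1,\dots,n$ **do**
3. &emsp;*(optional pruning)* let $C_t=C(v_t,pre_\alpha(v_t))$ and $\partial_t=\partial(v_t,pre_\alpha(v_t))$; delete from $D$ every arc $(z,x)$ with $x\in C_t$ and $z\notin C_t\cup\partial_t$
4. &emsp;**for** each fresh $D_2$-ancestor $c$ of $v_t$, in an order consistent with $D_2$, **do**
5. &emsp;&emsp;make $c$ current
6. &emsp;&emsp;**while** $c$ has a pending parent below it, reverse $(p,c)$, where $p$ is its lowest pending parent
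7. &emsp;&emsp;make $c$ pending
8. &emsp;make $v_t$ current
9. &emsp;**while** $v_t$ has a pending parent, reverse $(p,v_t)$, where $p$ is its lowest pending parent
10. &emsp;make $v_t$ settled
11. **return** $D_2'=D$ and $D^*=D_1\cup D$

Parents in lines 6 and 9 are taken in $D$.

### 3.4 PROOF OF CORRECTNESS

We first analyze the algorithm for arbitrary $\alpha$ and $T$, and then show how to choose them. The first lemma is the standard description of the minimal I-map.

**Lemma 1** *A DAG $D$ on $V_2$ that is consistent with $\pi$ is an I-map of $D_2$ if and only if $P_D(x)\supseteq\partial(x,pre_\pi(x))$ for all $x$. Thus $D_2^\alpha$ is the unique minimal I-map consistent with $\alpha$.*

*Proof:* Put $Z=pre_\pi(x)$. By (F1) and (F2), the condition at $x$ is that $P_D(x)$ separate $x$ from the rest of $Z$ in $M_{Z\cup\{x\}}$. Every path from $x$ to $Z$ first meets $Z$ in $\partial(x,Z)$. Every node of $\partial(x,Z)$ is reached by a path containing no other node of $Z$. □

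**Lemma 2** *(a) Nodes of $L$ that are adjacent in $M$ are linked. (b) Each set $\Gamma(x)$ is linked. (c) A nonempty linked set $Q$ has a lowest node $p$, and $Q\setminus\{p\}\subseteq\Gamma(p)$.*

*Proof:* Parts (a) and (c) follow directly from the definitions. For (b), take $y,z\in\Gamma(x)$ with $z$ above $y$. The subtree at $y$ contains the subtree at $x$, so $z\in\Gamma(y)$. □

**Theorem 1** *With or without pruning, every reversal made by RAISE_AND_FUSE is valid, and $D^*$ is consistent with $\alpha$. There are at most $2hk$ reversals, and only nodes of $K(\alpha)$ have their parents changed.*

*With pruning, $D$ is always an I-map of $D_2$, and $D_2'=D_2^\alpha$. Moreover, each end of an arc reversed in round $t$ has at most $|\partial_t|+\gamma+1$ parents, both just before and just after the reversal.*

*Proof:* By lines 4–10, the nonfresh nodes at the start of round $t$ are exactly $An(\{v_1,\dots,v_{t-1}\})$. We maintain four invariants.

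- **(I1)** Fresh nodes have their $D_2$-parents. No nonfresh node has a fresh parent.
- **(I2)** The parents of a settled node are settled and precede it in $\alpha$.
- **(I3)** Each pending node $x$ lies in $L$, and its pending parents lie in $\Gamma(x)$.
- **(I4)** The pending parents of the current node form a linked set. In line 6, this set together with the current node is linked.

They hold initially, and we check each kind of step.

*A node becomes current.* Suppose that it was fresh. Its parents are then its $D_2$-parents, and they are nonfresh by the order of processing. The node and its parents are pairwise adjacent in $M$. In line 5 the node is an unsettled ancestor of $v_t$, so it is late. Thus (I1) holds, and (I4) follows from Lemma 2(a). If instead the node was pending, we are in line 8, and (I4) follows from (I3) and Lemma 2(b).

*An arc $(p,c)$ into the current node is reversed.* By (I4), the lowest pending parent $p$ is well defined. Suppose that there were another directed path from $p$ to $c$. Its interior nodes are ancestors of $c$ in $D$, so they are not fresh. They are descendants of $p$ in $D$, so they are not settled. Hence they are pending, and by (I3) each lies below its predecessor on the path. The last is then a pending parent of $c$ below $p$, a contradiction. The reversal is therefore valid.

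Afterwards, $p$ and $c$ have the same pending parents. These lie in $\Gamma(p)$, by (I3) and Lemma 2(c). In line 6, $p$ is below $c$ and linked to it, so $c\in\Gamma(p)$ as well. This gives (I3), and Lemma 2(b) gives (I4). Invariants (I1) and (I2) are unaffected.

*A node $c$ becomes pending.* Its pending parents are linked to it and not below it, so they lie in $\Gamma(c)$. It had no pending child while it was fresh. Its pending children are therefore the nodes $p$ just used in line 6, and $c\in\Gamma(p)$ for each of them. Thus (I3) holds.

*The node $v_t$ becomes settled.* Its parents are neither fresh nor pending, so (I2) holds.

*Arcs are pruned.* A fresh node of $C_t$ has its $D_2$-parents, and these lie in $C_t\cup\partial_t$. Only arcs into pending nodes are deleted, and this harms no invariant.

We now count reversals. After $(p,c)$ is reversed, all pending parents of $c$ lie above $p$. Each while loop therefore makes at most $h$ reversals. Line 6 is reached at most once for each late node. If $v_t\notin K(\alpha)$, then $v_t$ is fresh on reaching line 8 and all its parents are settled, so line 9 does nothing. This gives at most $h(|L|+k)\le 2hk$ reversals, and shows that no parent set outside $K(\alpha)$ changes. At the end, (I2) makes $D$, and hence $D^*$, consistent with $\alpha$.

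It remains to prove the claims about pruning. Suppose that $D$ is an I-map at the start of round $t$, and put $S=\{v_1,\dots,v_{t-1}\}$. By (I1) and (I2), $D$ is consistent with an ordering $\pi$ that lists the settled nodes, then the pending ones, and then the fresh ones. Let $x\in C_t$ be pending, and put $Z=pre_\pi(x)$. Then $S\subseteq Z$ and $Z\cup\{x\}\subseteq An(S)$. Consequently
$$C(x,Z)\subseteq C_t\quad\text{and}\quad\partial(x,Z)\subseteq C_t\cup\partial_t .$$
By Lemma 1, the deletions leave an I-map. By (F3), so do the reversals.

After line 3, every node of $C_t$ has all its parents in $C_t\cup\partial_t$. Each node that becomes current in this round lies in $C_t$, because a directed $D_2$-path from a fresh node to $v_t$ cannot meet $S$. Its pending parents lie in $C_t$ too, since $\partial_t\subseteq S$. Every reversal of the round thus has both ends in $C_t$, and keeps their parents in $C_t\cup\partial_t$. Each end has at most $|\partial_t|$ settled parents. By (I3), (I4) and Lemma 2(c), it has at most $\gamma+1$ others.

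Finally, $v_t$ is settled with its parents in $\partial_t$, and they never change again. Hence $D_2'\subseteq D_2^\alpha$, and Lemma 1 gives equality. □

Theorem 1 bounds the cost in terms of $k$ and $h$. The next four lemmas compare $k$ with the optimum and make both quantities small.

An *exchange* swaps two consecutive nodes $x,y$ of an ordering of $V_2$. If $x$ was first, we say that $y$ *overtakes* $x$. The exchange is *dependent* if $x$ and $y$ are d-connected in $D_2$ given the nodes that precede both. This view of reordering appears in [17] and [12].

**Lemma 3** *Let $\sigma$ be consistent with $D_2$, and let an extended sequence end in a DAG consistent with $\alpha$. Then $\sigma$ can be turned into $v_1,\dots,v_n$ by exchanges in such a way that the dependent exchanges correspond to distinct reversals of the sequence. If $y$ overtakes $x$ in a dependent exchange, the corresponding reversal is of the arc $(x,y)$.*

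*Proof:* Let $D$ be an I-map of $D_2$. Bubble sort joins any two orderings consistent with $D$ through orderings consistent with $D$, and it exchanges only nodes that are nonadjacent in $D$. Suppose that $y$ overtakes $x$ in such an exchange, with $S$ preceding both. By Lemma 1, $x\notin\partial(y,S\cup\{x\})$. By (F1), the exchange is not dependent.

Two DAGs that differ by an addition or a deletion have a consistent ordering in common. Before a valid reversal of $(x,y)$, there is a consistent ordering that lists the ancestors of $y$ other than $x$, then $x$, then $y$, and then the rest. Exchanging $x$ and $y$ makes it consistent with the new DAG. Concatenating these pieces proves the lemma. □

**Lemma 4** *Let $D'$ be an I-map of $D_2$ consistent with $\alpha$. Every node of $K(\alpha)$ has different parents in $D'$ and in $D_2$. Every extended sequence from $D_2$ to $D'$ has at least $k/2$ reversals. Consequently $\kappa=\min_\alpha|K(\alpha)|\le 2r$, where the minimum is over orderings consistent with $D_1$.*

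*Proof:* An early node must lose a parent. If $x$ is late, follow a directed $D_2$-path from $x$ until it first meets $pre_\alpha(x)$, at $z$. Then $z\in\partial(x,pre_\alpha(x))$, so the descendant $z$ must become a parent of $x$.

Now apply Lemma 3. For a late node $x$, consider the first exchange in which a descendant $y$ overtakes it. No descendant of $x$ precedes the pair, so a directed path from $x$ to $y$ is active and the exchange is dependent. Different late nodes give different exchanges. Similarly, each early node overtakes a $D_2$-parent at some point, and that exchange is dependent. Thus neither the late nodes nor the early nodes outnumber the reversals.

The last assertion follows from these two facts and Theorem 1. □

**Lemma 5** *An ordering $\alpha$ consistent with $D_1$ and satisfying $k=O(\kappa\log\kappa\log\log\kappa)$ can be found in polynomial time.*

*Proof:* Form a digraph $J$ from $(V_1\cup V_2,E_1)$ by adding, for each $x\in V_2$, two auxiliary nodes:

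- a node $x^+$, with an arc from $x$ and arcs to all $D_2$-descendants of $x$;
- a node $x^-$, with arcs from all $D_2$-parents of $x$ and an arc to $x$.

Let $X$ be a set of auxiliary nodes. In $J-X$, replace each remaining auxiliary node by arcs from its predecessors to its successors. This does not affect acyclicity. An ordering is consistent with the resulting digraph exactly when it is consistent with $D_1$, every late $x$ has $x^+\in X$, and every early $x$ has $x^-\in X$. Hence any $X$ with $J-X$ acyclic yields an ordering with $k\le|X|$. By Lemma 4, some such $X$ has at most $2\kappa$ nodes.

Let $J'$ be the digraph on the auxiliary nodes that has an arc $(a,a')$, possibly a loop, whenever $J$ has a nonempty walk from $a$ to $a'$ with no auxiliary interior node. Since $D_1$ is acyclic, $J-X$ is acyclic exactly when $X$ is a feedback vertex set of $J'$. Put all nodes with loops into $X$, and apply (F6) to the rest. □

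The forest is built by the familiar method of nested dissection; see [2].

**Lemma 6** *Given a tree decomposition of $M[L]$ of width at most $u\ge1$ with $O(n)$ bags, an elimination forest with $h=O(u\log(k/u))$ and $\gamma\le6u+5$ can be found in $O(n^2u)$ steps.*

*Proof:* We recurse on connected sets $C\subseteq L$ whose outside neighborhood $N(C)$ in $M[L]$ has at most $4(u+1)$ nodes. We start with the components of $M[L]$.

Use (F4) to choose a bag $X_1$ for $W=C$ and a bag $X_2$ for $W=N(C)$. Arrange $X=(X_1\cup X_2)\cap C$ as a path, and hang the trees for the components $C'$ of $C\setminus X$ from its last node.

Each $C'$ is connected and avoids $X_1$, so $|C'|\le|C|/2$. In particular, $X$ is nonempty. A neighbor of $C'$ outside $X_1\cup X_2$ belongs to $N(C)$, and lies in the same component of $M[L]-X_2$ as $C'$. Therefore
$$|N(C')|\le 2(u+1)+|N(C)|/2\le4(u+1).$$

Every edge within $C$ either meets $X$ or lies within one $C'$, so the result is an elimination forest. For $x\in X$ we have $\Gamma(x)\subseteq (X\setminus\{x\})\cup N(C)$, which bounds $\gamma$. The height is at most
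$$\sum_{j\ge0}\min\{2u+2,\;k/2^j\}=O(u\log(k/u)).$$
There are at most $n$ calls. Each finds its bags and components in $O(nu)$ steps, by traversing the decomposition and the graph. □

**Theorem 2**

*(a) For any DAGs $D_1$ and $D_2$, one can find in polynomial time a fusion sequence that has*
$$O\big(r\min\{w,r\}\log^3r\big)$$
*reversals and changes the parents of only $O(\kappa\log\kappa\log\log\kappa)$ nodes.*

*(b) Suppose that we are given any $\alpha$ consistent with $D_1$, and a tree decomposition of $M$ with $O(n)$ bags and width at most $u$, where $1\le u\le n$. Then one can find a fusion sequence that ends consistent with $\alpha$ and has*
$$O(ku\log(k/u))=O(nu\log(n/u))$$
*reversals. This is within a factor $O(u\log n)$ of the fewest possible for that $\alpha$. The sequence and $D^*$ are computed in $O(|V_1|+|E_1|+n^2u\log(n/u))$ steps.*

*In either part, pruning gives an extended sequence that ends in $D_2^\alpha$, with the same bounds on reversals and changed nodes, for $O(n^3)$ additional steps.*

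*Proof:* For (a), choose $\alpha$ by Lemma 5. Theorem 1 gives the bound on changed nodes, and Lemma 4 gives $k=O(r\log r\log\log r)$. If $k=0$, nothing is reversed. Otherwise, $M[L]$ has treewidth at most $\min\{w,k\}$. By (F5) and Lemma 6, we obtain a forest with $h=O(w\log^{3/2}k)$, and trivially $h\le k$. The number of reversals is at most
$$2hk=O\big(\min\{kw\log^{3/2}k,\;k^2\}\big)=O\big(r\min\{w,r\}\log^3r\big).$$

For (b), the count follows from Theorem 1 and Lemma 6, and the ratio from Lemma 4. No node of $D_2$ has more than $u$ parents, since a node and its parents form a clique of $M$. Hence $M$, all ancestor sets, and $L$ can be computed in $O(n^2u)$ steps. With parent sets stored as arrays, selecting and performing a reversal takes $O(n)$ steps. The final union takes $O(|V_1|+|E_1|+n^2)$.

For pruning, the graphs $M_{\{v_1,\dots,v_t\}}$ can be built incrementally in $O(n^3)$ steps overall. Line 3 then takes $O(n^2)$ steps per round. □

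Since $u\log(n/u)=O(n)$, the bounds in (b) are never asymptotically worse than those of [9]. Both the $n^2$ term for reversals and the $n^3$ term for time improve when $u=o(n)$. Part (a) also covers the two-sided problem of [10].

**Corollary 1** *Let $D_1$ be fixed, possibly with no arcs, and let any number of other DAGs be open to modification, with the requirement that the union of all be acyclic. Theorem 2(a) remains true if $r$ and $\kappa$ are the minimum totals over these DAGs, and $w$ is the largest of their moral treewidths.*

*Proof:* In Lemma 5, give each modifiable DAG its own auxiliary nodes. Lemma 4 applies to each DAG separately for any common ordering. We thus obtain one ordering for which the sum of the values $k$ is $O(\kappa\log\kappa\log\log\kappa)$, and again $\kappa\le2r$. Run RAISE_AND_FUSE on each DAG with this ordering, and add the bounds. □

### 3.5 LIMITS ON IMPROVEMENT

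Both lower bounds rest on one lemma. Let $A,B\subseteq V_2$ be disjoint, and let $(a,b)\in E_2$ with $a\in A$ and $b\in B$. Let $D_A$ be $D_2[A]$ with a new child $a^*$ of $a$. Let $D_B$ be $D_2[B]$ with a new parent $b^*$ of $b$.

In an ordering $\pi$, call $x\in A$ *marked* if it is d-connected to $a^*$ in $D_A$ given $pre_\pi(x)\cap A$. Mark nodes of $B$ in the same way, using $b^*$ and $D_B$. List the marked nodes in order, and let $alt(\pi)$ be the number of times that the list switches between $A$ and $B$.

**Lemma 7** *Any series of exchanges from $\sigma$ to $\pi$ contains at least $(alt(\pi)-alt(\sigma))/2$ dependent exchanges between a node of $A$ and a node of $B$.*

*Proof:* Consider an exchange of $x$ and $y$, with $S$ preceding both. If either node is outside $A\cup B$, the list is unchanged.

Suppose that both are in $A$. Only their own marks can change. By (F2), at least one of them is marked exactly when $\{x,y\}$ is d-connected to $a^*$ in $D_A$ given $S\cap A$. This condition does not depend on their order, so $alt$ is unchanged. The same holds for $B$.

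Suppose that $x\in A$ and $y\in B$. No mark changes. Thus $alt$ changes only if both are marked, and then by at most 2. In that case take active paths from $x$ to $a^*$ in $D_A$ and from $b^*$ to $y$ in $D_B$. Replace the arcs $(a,a^*)$ and $(b^*,b)$ by $(a,b)$. The result is a path in $D_2$ on which each interior node keeps its status as a collider or noncollider. It is active given $S$, so the exchange is dependent. □

**Theorem 3** *For all $n\ge8$ and $1\le u\le n$, there are DAGs $D_1,D_2$ on the same $n$ nodes with $w\le u$ and $r=\Omega(nu\log(n/u))$.*

*Proof:* Put $s=\min\{\lceil u/2\rceil,\lfloor n/8\rfloor\}$, and let $q=2^g$ be the largest power of two with $2qs\le n$. Then $s=\Theta(u)$, $g\ge2$, and $qs>n/4$.

Give $D_2$ nodes $x_{i,j}$ and $y_{i,j}$ for $0\le i<q$ and $1\le j\le s$, together with isolated nodes to make $n$ in all. Its arcs are all $(x_{i,j},x_{i+1,j'})$ and all $(x_{i,j},y_{i,j})$. Bags made of two consecutive layers of $x$-nodes, together with the bags $\{x_{i,j},y_{i,j}\}$, show that $w\le2s-1\le u$. For $s=1$ this is a caterpillar, as in [1].

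Let $D_1$ be a directed path through all nodes. It visits the $y_{i,j}$ first, sorted by the number obtained by reversing the $g$ bits of $i$. This path forces $\alpha$. Let $\sigma$ be consistent with $D_2$ and list the nodes by increasing $i$. Apply Lemma 3 to an optimal extended sequence.

Take a dyadic interval $I\subseteq\{0,\dots,q-1\}$ with $|I|\ge4$, and indices $j,j'$. Let $A$ contain $x_{i,j}$ and $y_{i,j}$ for $i$ in the lower half of $I$. Let $B$ contain $x_{i,j'}$ and $y_{i,j'}$ for $i$ in the upper half. Let $(a,b)$ be the arc that joins them.

In $\sigma$, all of $A$ precedes $B$, so $alt(\sigma)\le1$. In $\alpha$, every $y$-node of $A\cup B$ is marked, because its path to $a^*$ or $b^*$ has no collider and has only $x$-nodes in its interior. Bit reversal alternates between the halves of $I$, so $alt(\alpha)\ge|I|-1$. Lemma 7 gives at least $(|I|-2)/2\ge|I|/4$ dependent exchanges between $A$ and $B$.

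The two exchanged nodes determine $j$ and $j'$. They also determine $I$, as the smallest dyadic interval containing their first indices. No exchange is counted twice, and therefore
$$r\ge s^2(g-1)q/4=\Omega(nu\log(n/u)).\qquad\square$$

**Theorem 4** *Fix $0<\varepsilon\le1$ and $\beta\ge0$. Unless P = NP, no polynomial-time algorithm always fuses $D_1$ and $D_2$, even by an extended sequence, with at most $w^{1-\varepsilon}\log^\beta n$ times as many reversals as a shortest fusion sequence. This holds even if $V_1=V_2$ and no node of $D_2$ has more than two parents.*

*Proof:* Take a 3-CNF formula with $\mu\ge2$ clauses, and put
$$q=\mu^{\lceil2/\varepsilon\rceil},\qquad \nu=q+7\mu\binom q2,\qquad\lambda=\nu^2 .$$
The DAG $D_2$ has *hubs* $x_1,\dots,x_q$, each with $\lambda$ private children called *leaves*. For each pair $i<j$ and each clause, it has a path with seven new nodes,
$$x_i\to c_0\leftarrow d_1\to c_1\leftarrow d_2\to c_2\leftarrow d_3\to c_3\leftarrow x_j .$$
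The *switch* of the clause's $\ell$-th literal is $d_\ell$ if the literal is positive, and $c_\ell$ if it is negative. There are $\nu$ nodes besides the leaves, so $n$ is polynomial in $\mu$. Removing the hubs from $M$ leaves a graph of treewidth at most 2, so $w\le q+2$.

The DAG $D_1$ has the following arcs:

- a directed path through all the leaves, taking one from each hub in cyclic rotation;
- an arc to the first leaf from every $c$-node that is not a switch;
- an arc from the last leaf to every hub, and to every $d$-node that is not a switch;
- within the paths of each pair $i<j$, an arc from every negative switch to every positive switch of the same variable.

*Suppose that the formula is satisfiable.* Fix a satisfying assignment. Let $S$ consist of the $c$-nodes that are not switches, together with all switches of true variables. Some $\alpha$ consistent with $D_1$ lists $S$, then the leaves, and then the rest.

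Let $U$ be the set of $d$-nodes in $S$, and let $Z$ be the set of $c$-nodes outside $S$. The switch of a true literal lies in $U\cup Z$, so every clause path meets this set. Deleting $U$, $Z$ and the leaves therefore splits $D_2$ into components with at most one hub each.

A block $W$ of consecutive nodes in a consistent ordering can be sorted into any order with at most $\binom{|W|}2$ valid reversals. It suffices to use bubble sort, reversing the arc between two exchanged nodes whenever there is one [17].

Start from a consistent ordering that lists $U$, then the components one after another, then the leaves, and then $Z$. Sort each component so that its members of $S$ come first and its hub, if any, comes next. The parents of its nodes stay within that component and $U$. Now every hub, and every node of $S$, has all its parents in $S$.

Next reverse the arc into each leaf, in the order $\alpha$. Each reversal is valid, because the leaf still has just one parent. Afterwards, the parents of each leaf are members of $S$ or earlier leaves. The DAG is thus consistent with an ordering that lists $S$, then the leaves as in $\alpha$, and then the rest. Sort the first and last blocks to agree with $\alpha$. The total number of reversals is at most
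$$\binom\nu2+q\lambda+\binom\nu2\le2q\lambda .$$

*Suppose that the formula is unsatisfiable.* Take any extended sequence that achieves fusion, and an ordering $\alpha$ consistent with the resulting union. Let $\sigma$ list $x_1$ and its leaves, then $x_2$ and its leaves, and so on, followed by the $d$-nodes and then the $c$-nodes. Apply Lemma 3.

Fix $i<j$. The $2\lambda$ leaves of $x_i$ and $x_j$ alternate in $\alpha$. The $3\mu$ switches of this pair cut them into at most $3\mu+1\le4\mu$ runs, so some run has at least $\lambda/(2\mu)$ leaves. Among the nodes on this pair's paths, the same set $S$ precedes every leaf of that run.

Call a variable true if one of its positive switches is in $S$. By the arcs of $D_1$, all its negative switches for this pair are then in $S$. Some clause is false under this assignment. On that clause's path, no positive switch is in $S$ and every negative switch is. Hence all its $c$-nodes are in $S$, and none of its $d$-nodes or hubs is.

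Let $A$ consist of $x_i$ and its leaves. Let $B$ consist of $x_j$, its leaves, and the seven interior nodes of this path. Take $(a,b)=(x_i,c_0)$. Every leaf of the run is marked in $\alpha$, so $alt(\alpha)\ge\lambda/(2\mu)-1$. Also $alt(\sigma)\le1$. Lemma 7 gives at least $\lambda/(4\mu)-1\ge\lambda/(8\mu)$ dependent exchanges between $A$ and $B$. The two exchanged nodes determine the pair $i<j$, so the sequence has at least
$$\binom q2\frac{\lambda}{8\mu}\ge\frac{q^2\lambda}{32\mu}$$
reversals.

The bounds in the two cases differ by a factor of $q/(64\mu)$. On the other hand,
$$w^{1-\varepsilon}\log^\beta n=O(q\mu^{-2}\log^\beta\mu),$$
which is smaller for all large $\mu$. An algorithm with that ratio would decide satisfiability. □

The guarantee for $\kappa$ is tied to a classical problem. The reduction in [10] turns any instance of minimum feedback arc set into a pair in which $D_2$ consists of disjoint arcs, and $\kappa$ is then twice the optimum of that instance. A better ratio for $\kappa$ would therefore improve on the ratio of [6] for feedback arc sets.

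## 4 AN EXAMPLE

Let $D_2$ be a path $x_1\to\dots\to x_m$ whose last node has children $y_1,\dots,y_m$. Let $D_1$ be the path through $y_1,\dots,y_m,x_1,\dots,x_m$. This forces $\alpha$, and the late nodes are the $x_i$.

For $m=3$, let $T$ have root $x_2$ with children $x_1$ and $x_3$. In round 1, $x_1$ becomes pending. It lies below $x_2$, so line 6 reverses $(x_1,x_2)$, even though that arc agrees with $\alpha$. The node $x_3$ becomes pending at no cost. Each $y_j$ is then settled by reversing $(x_3,y_j)$ and $(x_2,y_j)$, and it never has to pass $x_1$. Round 4 reverses $(x_2,x_1)$, and the last two rounds do nothing. Eight reversals are made in all. For general $m$, the moral graph is a tree on $n=2m$ nodes, and Theorem 2(b) gives $O(n\log n)$ reversals.

FUSE_DAGS and the methods of [11, 14] reverse only arcs that point against $\alpha$. Any such method needs at least $m^2=n^2/4$ reversals here. To see this, apply Lemma 3. The first exchange among the $x$-nodes would have $x_{i+1}$ overtake $x_i$ for some $i$. It would be dependent, and so would require the forbidden reversal of $(x_i,x_{i+1})$. The $x$-nodes therefore stay in order. Each $y_j$ must overtake each $x_i$, and at that moment the path $x_i\to\dots\to x_m\to y_j$ is active. All $m^2$ of these exchanges are dependent.

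The choice of ordering matters as well. Let $D_2$ contain $(x_i,x_j)$ for all $1\le i<j\le n$. Let $D_1$ consist of a path $z_n\to\dots\to z_1$ and the arcs $(z_i,x_i)$. FUSE_DAGS ranks nodes by their depth in $D_1$, so it reverses all $n(n-1)/2$ arcs of $D_2$. Yet the union is already acyclic, and the algorithm of Theorem 2(a) reverses none.

## 5 SUMMARY

Topological fusion was known to be tractable, and optimal fusion to be NP-hard. This paper has shown how closely the optimum can be approached in polynomial time. The number of rewritten parent sets can always be kept within a factor $O(\log n\log\log n)$ of the minimum. The same sequence has at most $O(w\log^3n)$ times the fewest possible reversals, where $w$ is the moral treewidth of the modified network. The exponent of $w$ cannot be lowered unless P = NP. Over all networks with $n$ nodes and moral treewidth at most $w$, the worst-case number of reversals is $\Theta(nw\log(2n/w))$.

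These guarantees do not concern the number of arcs in the consensus. Pruning reaches the minimal I-map for the chosen ordering, but another ordering may give a sparser one. The time bound of Theorem 2(b) is still cubic when the treewidth is linear in $n$, and for Theorem 2(a) we claim only polynomial time. Determining which of the logarithmic factors in Theorem 2(a) are necessary remains open.

## References

[1] B. A. Berendsohn. The diameter of caterpillar associahedra. arXiv:2110.12928, 2021.

[2] H. L. Bodlaender, J. R. Gilbert, H. Hafsteinsson, and T. Kloks. Approximating treewidth, pathwidth, frontsize, and shortest elimination tree. *Journal of Algorithms*, 18:238–255, 1995.

[3] J. Cardinal, S. Langerman, and P. Pérez-Lantero. On the diameter of tree associahedra. *Electronic Journal of Combinatorics*, 25(4), 2018.

[4] J. Cardinal, L. Pournin, and M. Valencia-Pabon. Diameter estimates for graph associahedra. arXiv:2106.16130, 2021.

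[5] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Proceedings of UAI*, 1995.

[6] G. Even, J. Naor, B. Schieber, and M. Sudan. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20:151–174, 1998.

[7] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38:629–657, 2008.

[8] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20:491–505, 1990.

[9] I. Matzkevich and B. Abramson. The topological fusion of Bayes nets. In *Proceedings of UAI*, pages 191–198, 1992. arXiv:1303.5417.

[10] I. Matzkevich and B. Abramson. Some complexity considerations in the combination of belief networks. In *Proceedings of UAI*, 1993. arXiv:1303.1472.

[11] I. Matzkevich and B. Abramson. Deriving a minimal I-map of a belief network relative to a target ordering of its nodes. In *Proceedings of UAI*, pages 159–165, 1993.

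[12] F. Mohammadi, C. Uhler, C. Wang, and J. Yu. Generalized permutohedra from probabilistic graphical models. *SIAM Journal on Discrete Mathematics*, 32:64–93, 2018.

[13] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[14] J. M. Peña. Finding consensus Bayesian network structures. *Journal of Artificial Intelligence Research*, 42:661–687, 2011.

[15] J. M. Puerta, J. A. Aledo, J. A. Gámez, and J. D. Laborda. Efficient and accurate structural fusion of Bayesian networks. *Information Fusion*, 66:155–169, 2021.

[16] N. Robertson and P. D. Seymour. Graph minors II: Algorithmic aspects of tree-width. *Journal of Algorithms*, 7:309–322, 1986.

[17] R. D. Shachter. An ordered examination of influence diagrams. *Networks*, 20, 1990.

[18] P. Torrijos, J. A. Gámez, and J. M. Puerta. Structural fusion of Bayesian networks with limited treewidth using genetic algorithms. arXiv:2609.10276.

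[19] R. Wilber. Lower bounds for accessing binary search trees with rotations. *SIAM Journal on Computing*, 18:56–67, 1989.
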